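# Information Theoretic Lower Bounds on Negative Log Likelihood at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion theory gives a lower bound on the negative log likelihood that a latent variable model can reach when its prior is optimized. The bound is exact at an optimal prior, but elsewhere it can be arbitrarily loose. We determine, up to logarithmic factors, how tight it can be made with $T$ passes over the table of likelihoods. For a latent alphabet of size $m$, we construct a lower bound and a prior whose negative log likelihood exceeds that bound by $O(\log^{10}(2mT)/T^2)$. This guarantee depends on neither the sample size nor the values of the likelihood function. Earlier guarantees of this kind, including that of the Blahut–Arimoto algorithm, decay as $1/T$. We also prove that no deterministic procedure can improve the exponent 2. The construction applies equally to rate-distortion Lagrangians, log-optimal portfolios and proportionally fair packing.

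## 1 Introduction

Suppose that a modeler has fitted data $x_1,\dots,x_N$ with the latent variable model

$$p(x)=\int p(z)\,\ell(x|z)\,dz,$$

and wants to know how much a better prior could gain. She needs to compare

$$\mathrm{NLL}(p)=-\frac1N\sum_{i=1}^N\log p(x_i)\qquad\text{with}\qquad \mathrm{NLL}^*=\inf_p \mathrm{NLL}(p).$$

Lastras-Montaño (2019) identifies this minimization with the computation of a rate-distortion Lagrangian. The main bound of that article, its Theorem 2, is

$$\mathrm{NLL}^*\ \ge\ \mathrm{NLL}(p)-\Gamma(p),\qquad \Gamma(p)=\sup_z\log c_p(z),\qquad c_p(z)=\frac1N\sum_{i=1}^N\frac{\ell(x_i|z)}{p(x_i)}. \tag{1}$$

The inequality goes back to Lindsay (1983) and, in its rate-distortion form, to Berger (1971) and Blahut (1972).

A small $\Gamma(p)$ settles the modeler's question, but a large one says little. Take a noiseless likelihood on two symbols with empirical frequencies $1-a$ and $a$, and give the second symbol prior mass $ae^{-K}$. Then $\Gamma(p)=K$, although at most $aK$ nats can be gained.

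We therefore ask for a lower bound that is *guaranteed* to lie within $\varepsilon$ of $\mathrm{NLL}^*$. We build it from the two operations that (1) already uses: weighted sums of $\ell(x_i|z)$ over $z$, and weighted sums over $i$. We call one round of these sums a *pass*.

The classical approach is the Blahut–Arimoto update $p(z)\leftarrow p(z)c_p(z)$, which is also the method of Shepp and Vardi (1982) for tomography and of Cover (1984) for portfolios. On $m$ latent values it needs $O(\varepsilon^{-1}\log m)$ passes (Iusem, 1992; Lin et al., 2021; Zhao, 2023). Chu and Li (2026) give a recent account with the same rate. Criado et al. (2022) apply acceleration to proportionally fair packing, which is the problem of finding the best lower bound. In our normalization they need $\tilde O(1/\varepsilon)$ passes, where the tilde hides logarithms. For Gaussian location mixtures, the certified algorithm of Gupta and Mukherjee (2026) also has a cost nearly linear in $1/\varepsilon$. Interior point methods (Koenker and Mizera, 2014) depend much more mildly on $\varepsilon$, but must solve linear systems that grow with the table.

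There is a known obstacle to going faster. The objective has unbounded curvature, and the usual substitute for bounded curvature, smoothness relative to a reference function, does not permit acceleration in general (Dragomir et al., 2022). This remains true when the reference function is the entropy (Aguirre and Ostrovskii, 2026). On the other hand, nonnegativity of the data has helped in neighboring problems. Diakonikolas et al. (2022) obtain an $\varepsilon^{-1/2}$ dependence for nonnegative least squares with randomized coordinate steps. Diakonikolas and Kornowski (2026) show that the deterministic complexity of packing and covering linear programs is $\tilde\Theta(1/\varepsilon)$ passes.

We show that for the negative log likelihood the deterministic complexity is $\tilde\Theta(\varepsilon^{-1/2})$ passes. To our knowledge, this is the first improvement on the $1/\varepsilon$ dependence that is uniform over all likelihood functions and only polylogarithmic in the size of the table.

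Several ingredients are borrowed. We smooth a maximum as in Nesterov (2005) and evaluate it inexactly as in Devolder et al. (2014). We accelerate by the linear coupling of Allen-Zhu and Orecchia (2017). Paying for large gradient coordinates with the progress of a descent step is an idea of Allen-Zhu and Orecchia (2019), which Criado et al. (2022) used in the same logarithmic coordinates as ours. Regularizers that involve the data matrix appear in Sherman (2017) and Boob et al. (2019). Our converse hides information using the block construction of Diakonikolas and Kornowski (2026). The new ingredient is a smoothing penalty, charged separately at each data point, which allows descent steps of size $1/\log(m/\varepsilon)$ rather than $\varepsilon$ and can be evaluated in polylogarithmically many passes.

## 2 Technical preliminaries

Logarithms are natural. Until Section 4 the latent alphabet is $\mathcal Z=\{1,\dots,m\}$. We assume only that the numbers $\ell(x_i|z)$ are finite and nonnegative, and that each $x_i$ has positive likelihood under some $z$.

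For $f\in\mathbb R^N$ we write $E[f]=\frac1N\sum_i f_i$. Scalar operations act on vectors coordinatewise, and $\operatorname{clip}(\cdot\,;B)$ is the projection onto an interval or box $B$.

In a **pass**, a procedure submits $u\in\mathbb R^m$ and $v\in\mathbb R^N$ and receives

$$\Big(\sum_z \ell(x_i|z)u_z\Big)_{i\le N}\qquad\text{and}\qquad\Big(\sum_i v_i\,\ell(x_i|z)\Big)_{z\le m}.$$

It has no other access to $\ell$. Evaluating (1) takes two passes. We work with exact real arithmetic, including $\exp$ and $\log$.

We will need the known guarantee for Blahut–Arimoto. Let $p_0$ be uniform, let $p_{t+1}=p_tc_{p_t}$, and let $\bar p$ be the average of $p_0,\dots,p_{T-1}$. The inequality of arithmetic and geometric means, followed by Hölder's inequality, gives

$$c_{\bar p}(z)\le\prod_{t<T}c_{p_t}(z)^{1/T}=(m\,p_T(z))^{1/T},\qquad\text{so}\qquad \Gamma(\bar p)\le\frac{\log m}{T}. \tag{2}$$

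For this algorithm the order $1/T$ cannot be improved. With one data point and two likelihood values $1$ and $e^{-1/T}$, the first $T$ iterates all keep mass at least $1/(1+e)$ on the worse value. They and their averages are therefore suboptimal by at least $1/(8T)$.

## 3 The main mathematical results

**Theorem 1 (a lower bound of guaranteed tightness).** *There is a deterministic procedure that, for every $\varepsilon\in(0,1]$, uses*

$$O\!\left(\varepsilon^{-1/2}\log^5(2m/\varepsilon)\right)$$

*passes, and $O(N+m)$ further operations per pass, to produce a prior $\hat p$ with $\Gamma(\hat p)\le\varepsilon$. The implied constants are absolute. In particular, $B=\mathrm{NLL}(\hat p)-\Gamma(\hat p)$ satisfies*

$$\mathrm{NLL}^*-\varepsilon\ \le\ B\ \le\ \mathrm{NLL}^*\ \le\ \mathrm{NLL}(\hat p)\ \le\ B+\varepsilon .$$

For any prior $p$ that the modeler holds, $\mathrm{NLL}(p)-B$ is thus her true room for improvement, to within $\varepsilon$. With a budget of $T$ passes the error is $O(\log^{10}(2mT)/T^2)$. Our second result shows that only the logarithms can be improved.

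**Theorem 2 (converse).** *For every integer $k\ge1$ there are a data set of size $8k^2$ and a latent alphabet of size $4k^2$ with the following property. For every deterministic procedure that makes at most $2k-1$ passes, there are two likelihood functions on which it receives identical answers and whose values of $\mathrm{NLL}^*$ differ by at least $1/(648k^2)$.*

Hence any valid lower bound computed deterministically in $T$ passes is loose by at least $1/(648T^2)$ on some model, whether or not it has the form (1).

Sections 3.1–3.3 prove Theorem 1, and Section 3.4 proves Theorem 2.

### 3.1 Smoothing the search for a lower bound

Set

$$\beta=\varepsilon/10,\qquad \Lambda=10+\log(m/\beta),\qquad \delta=1/\Lambda,\qquad \kappa=2e^{-\Lambda}.$$

Note that $m\kappa\le\beta$ and $\Lambda=O(\log(2m/\varepsilon))$. If $\sqrt\beta>1/\Lambda$, then (2) with $T=\lceil\Lambda/\varepsilon\rceil=O(\Lambda^2/\sqrt\varepsilon)$ already proves the theorem. We therefore assume

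$$\sqrt\beta\le1/\Lambda,\qquad\text{and so}\qquad\beta\le 1/100. \tag{3}$$

After one pass we may work with the matrix $A_{iz}=\ell(x_i|z)/\sum_{z'}\ell(x_i|z')$, whose rows sum to one. Writing $A_z$ for its $z$th column, we have $c_p(z)=E[A_z/(Ap)]$.

We use two scalar functions. The first is a power that is barely superlinear:

$$\varphi(t)=\frac{t}{1+\delta}\Big(\frac t2\Big)^{\delta}.$$

On $[\kappa,2]$ its derivative $(t/2)^\delta$ lies in $[1/e,1]$. On that interval, therefore,

$$t/3\le\varphi(t)\le t,\qquad 0<\varphi'(t)\le1,\qquad \varphi''(t)\ge\frac1{3\Lambda t}. \tag{4}$$

The second, defined for $t\ge0$, is

$$h(t)=\max_{\beta\le s\le1/4}\Big(st-\frac{s^2}{2\beta}\Big),\qquad h'(t)=\operatorname{clip}\big(\beta t;[\beta,\tfrac14]\big). \tag{5}$$

It is convex and increasing, with $-\beta/2\le h(t)\le t/4$. The function $t\,h'(t)$ is continuous and piecewise smooth, with slope in $[0,\frac12]$.

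Let $\mathcal Q=[\kappa,2]^m$ and $\mathcal Y=[-1,\Lambda]^N$. For $y\in\mathbb R^N$ and $q\in\mathcal Q$, define

$$\rho_i=e^{y_i}(Aq)_i,\qquad \sigma_i=e^{y_i}(A\varphi(q))_i,$$

$$\Psi(y,q)=E[\rho-h(\sigma)-y]-\sum_z\big(q_z+\beta\varphi(q_z)\big),\qquad F(y)=\max_{q\in\mathcal Q}\Psi(y,q).$$

Without the terms $h(\sigma)$ and $\beta\varphi$, the function $\Psi$ is the Lagrangian for maximizing $E[y]$ subject to $E[e^yA_z]\le1$ for all $z$. That problem is the search for the best lower bound. The penalty $h(\sigma_i)$ costs only $O(\beta)$ near the optimum, where $\rho_i\approx1$. Away from the optimum, it supplies more curvature in $q$ at exactly those data points where $\rho_i$ is large.

By (4), $\Psi(y,\cdot)$ is strongly concave in the Euclidean norm, with modulus $\beta/(6\Lambda)$. In $y$ the function $\Psi$ is separable, with $\partial\Psi/\partial y_i=g_i/N$, where

$$g_i=g_i(y,q)=\rho_i-\sigma_ih'(\sigma_i)-1 .$$

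Since $\rho_i/3\le\sigma_i\le\rho_i$, we have

$$\tfrac34\rho_i\le1+g_i\le\rho_i,\qquad \tfrac12\rho_i\le\frac{\partial g_i}{\partial y_i}\le\rho_i, \tag{6}$$

where the derivative exists except at two values of $y_i$. Thus $\Psi(\cdot,q)$ and $F$ are convex.

If $y_i\ge\Lambda$, then $\rho_i\ge2$ and $g_i>0$. If $y_i\le-1$, then $\rho_i\le2/e$ and $g_i<0$. These signs hold for every $q\in\mathcal Q$, so

$$F(\operatorname{clip}(y;\mathcal Y))\le F(y). \tag{7}$$

A continuous convex-concave function on a product of compact convex sets has a saddle point. Let $(y^*,q^*)$ be a saddle point of $\Psi$ on $\mathcal Y\times\mathcal Q$. The signs just noted put $y^*$ in the interior of $\mathcal Y$, so $g(y^*,q^*)=0$. Write

$$F^*=F(y^*)=\Psi(y^*,q^*),\qquad \operatorname{err}(y)=F(y)-F^*\ge0 .$$

**Lemma 1.**

*(a) If $q\in\mathcal Q$ and $\|q-q^*\|_\infty\le\beta\kappa$, then the prior $\hat p=q/\sum_zq_z$ has $\Gamma(\hat p)\le\varepsilon$.*

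*(b) For $y\in\mathcal Y$, we have $E[(y-y^*)^2]\le4\Lambda\operatorname{err}(y)$.*

*(c) $\operatorname{err}(0)\le2\Lambda$.*

*Proof.* (a) Evaluate all quantities at the saddle point. By (6), $1\le\rho_i\le4/3$, so $h'(\sigma_i)\le2\beta$. The equation $g_i=0$ then gives $\rho_i\le1/(1-2\beta)$.

Put $b_z=E[e^{y^*}A_z]$. The derivative

$$\frac{\partial\Psi}{\partial q_z}=E\big[e^{y^*}A_z\big(1-h'(\sigma)\varphi'(q^*_z)\big)\big]-1-\beta\varphi'(q_z^*)$$

lies between $(1-2\beta)b_z-1-\beta$ and $b_z-1$. When $q^*_z>\kappa$ it is nonnegative, so $b_z\ge1$. Consequently

$$\sum_zq_z^*\le m\kappa+\sum_zq^*_zb_z\le\beta+E[\rho]\le\frac{1+\beta}{1-2\beta}<2 .$$

No coordinate of $q^*$ is therefore at its upper limit. So every one of these derivatives is nonpositive, and $b_z\le(1+\beta)/(1-2\beta)$ for all $z$.

Now $\rho_i\ge1$ says that $1/(Aq^*)_i\le e^{y_i^*}$. The hypothesis gives $(1-\beta)q^*\le q\le(1+\beta)q^*$. Hence

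$$c_{\hat p}(z)=\Big(\sum_{z'}q_{z'}\Big)E\Big[\frac{A_z}{Aq}\Big]\le\frac{1+\beta}{1-\beta}\Big(\frac{1+\beta}{1-2\beta}\Big)^2\le e^{10\beta}=e^\varepsilon .$$

(b) Hold $q=q^*$ fixed. By (6), $\log(1+g_i)$ has slope at least $\frac12$ in $y_i$, and it vanishes at $y_i^*$. At the point $y_i^*+r$ with $|r|\le\Lambda+1$, the number $g_i$ therefore has the sign of $r$, and

$$|g_i|\ge1-e^{-|r|/2}\ge\frac{|r|}{2+|r|}\ge\frac{|r|}{2\Lambda}.$$

Integrating gives $F(y)\ge\Psi(y,q^*)\ge F^*+E[(y-y^*)^2]/(4\Lambda)$.

(c) At $y=0$ we have $\rho\le2$ and $h\ge-\beta/2$, so $F(0)\le3$. At the saddle point we have $h(\sigma)\le\rho$, $y^*\le\Lambda$ and $\sum_zq_z^*<2$, so $F^*\ge-\Lambda-3$. ∎

### 3.2 Long descent steps

Call $q\in\mathcal Q$ a *$\zeta$-response* to $y$ if $\Psi(y,q)\ge F(y)-\zeta$. The next lemma is the central estimate. Although the smoothing introduces an error of only $O(\beta)$, it lets a coordinate with a large gradient move a distance of order $1/\Lambda$.

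**Lemma 2.** *Let $q$ be a $\zeta$-response to $y$, let $g=g(y,q)$, and define*

$$\Delta(g)=-\frac{g}{600\Lambda(\beta^{-1}+|g|)},\qquad P(g)=\frac1{1200\Lambda}E\Big[\frac{g^2}{\beta^{-1}+|g|}\Big].$$

*Then $F(y+\Delta(g))\le\Psi(y,q)+2\zeta-P(g)$.*

*Proof.* Write $\Delta=\Delta(g)$, so that $|\Delta_i|\le1/(600\Lambda)$. Take any $q'\in\mathcal Q$ and put $\bar q=(q+q')/2$. Primes and bars on $\rho,\sigma,g$ denote their values at $(y,q')$ and $(y,\bar q)$. Define

$$d_i=e^{y_i}\sum_zA_{iz}|q_z-q'_z|,\qquad R_i=\beta^{-1}+\rho_i .$$

Both $|\rho_i'-\rho_i|$ and $|\sigma'_i-\sigma_i|$ are at most $d_i$. Hence $|g'_i-g_i|\le\frac32d_i$.

We first bound the cost of changing the response. Let $J=h(\sigma)+h(\sigma')-2h(\bar\sigma)$. The terms of $\Psi$ other than $-h(\sigma)$ are concave in $q$, so

$$\Psi(y,q)+\Psi(y,q')\le2\Psi(y,\bar q)-E[J]\le2\Psi(y,q)+2\zeta-E[J]. \tag{8}$$

By (4), for $a,b\in[\kappa,2]$,

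$$\varphi(a)+\varphi(b)-2\varphi\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{12\Lambda(a+b)}.$$

Summing with weights $e^{y_i}A_{iz}$ and applying Cauchy–Schwarz gives

$$\sigma_i+\sigma_i'-2\bar\sigma_i\ge\frac{d_i^2}{12\Lambda(\rho_i+\rho_i')}.$$

Since $\bar\sigma_i\ge(\rho_i+\rho'_i)/6$ and $\rho_i'\le\rho_i+d_i$, equation (5) gives

$$\frac{h'(\bar\sigma_i)}{\rho_i+\rho_i'}\ge\min\Big\{\frac\beta6,\frac1{4(\rho_i+\rho_i')}\Big\}\ge\frac1{8(R_i+d_i)}.$$

By convexity of $h$, it follows that

$$J_i\ge h'(\bar\sigma_i)(\sigma_i+\sigma_i'-2\bar\sigma_i)\ge\frac{d_i^2}{100\Lambda(R_i+d_i)}. \tag{9}$$

We next move $y$ with $q'$ held fixed. Along the move, (6) bounds the derivative of $g_i$ by $2\rho_i'$. Therefore

$$\Psi(y+\Delta,q')-\Psi(y,q')\le E[g'\Delta+\rho'\Delta^2]\le E[g\Delta+\rho\Delta^2+2d|\Delta|]. \tag{10}$$

The last term is absorbed by (9), in one of two ways:

- If $d_i\ge R_i$, then $J_i\ge d_i/(200\Lambda)\ge2d_i|\Delta_i|$.
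- If $d_i<R_i$, then $2d_i|\Delta_i|-J_i\le2d_i|\Delta_i|-d_i^2/(200\Lambda R_i)\le200\Lambda R_i\Delta_i^2$.

Combining this with (8) and (10), and maximizing over $q'$, we obtain

$$F(y+\Delta)\le\Psi(y,q)+2\zeta+E[g\Delta+201\Lambda R\Delta^2].$$

Finally, (3) and (6) give $R\le\frac43(\beta^{-1}+|g|)$. The expectation is thus at most

$$E\big[g\Delta+300\Lambda(\beta^{-1}+|g|)\Delta^2\big]=-P(g).\qquad∎$$

To use Lemma 2 we must be able to find responses cheaply. The following lemma is proved in the Appendix.

**Lemma 3.** *For any $y\in\mathbb R^N$ and $\zeta\in(0,1)$, a $\zeta$-response to $y$ can be computed deterministically in $O\big(\Lambda^2\log(\Lambda/(\beta\zeta))\big)$ passes, with $O(N+m)$ further operations per pass.*

### 3.3 Proof of Theorem 1

Set $\tau=\sqrt\beta/(5000\Lambda)$ and $K=\lceil6/\tau\rceil$. An *epoch* starts from a point $y^0=v^0\in\mathcal Y$. For $k=0,\dots,K-1$ it does the following.

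1. Form $\tilde y=(1-\tau)y^k+\tau v^k$.
2. Compute a $\zeta$-response $q$ to $\tilde y$, and let $g=g(\tilde y,q)$.
3. Set $y^{k+1}=\operatorname{clip}(\tilde y+\Delta(g);\mathcal Y)$ and $v^{k+1}=\operatorname{clip}(v^k-\Lambda\tau g;\mathcal Y)$.

It returns $\bar y=\frac1K\sum_{k=1}^Ky^k\in\mathcal Y$.

**Lemma 4.** $\operatorname{err}(\bar y)\le\frac12\operatorname{err}(y^0)+2\zeta/\tau$.

*Proof.* Consider step $k$. Apply the tangent inequality for $\Psi(\cdot,q)$ at $\tilde y$ to the points $y^k$ and $y^*$, with weights $1-\tau$ and $\tau$. Since $\Psi(\cdot,q)\le F$, this gives

$$\Psi(\tilde y,q)-F^*\le(1-\tau)\operatorname{err}(y^k)+\tau E[g(v^k-y^*)]. \tag{11}$$

Put $D_k=E[(v^k-y^*)^2]/(2\Lambda)$ and $w=v^k-v^{k+1}$. The projection that defines $v^{k+1}$ satisfies $(\Lambda\tau g-w)(y^*-v^{k+1})\ge0$ in each coordinate. Rearranging and averaging gives

$$\tau E[g(v^k-y^*)]\le D_k-D_{k+1}+E\Big[\tau gw-\frac{w^2}{2\Lambda}\Big]. \tag{12}$$

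We have $|w_i|\le2\Lambda$. Using the value of $\tau$ and (3), in each coordinate

$$\tau gw-\frac{w^2}{2\Lambda}\le\min\Big\{\frac{\Lambda\tau^2g^2}2,\ 2\Lambda\tau|g|\Big\}\le\frac{\min\{\beta g^2,|g|\}}{2400\Lambda}\le\frac{g^2}{1200\Lambda(\beta^{-1}+|g|)}.$$

So the last term of (12) is at most $P(g)$. Combining (7), Lemma 2, (11) and (12) gives

$$\operatorname{err}(y^{k+1})\le(1-\tau)\operatorname{err}(y^k)+D_k-D_{k+1}+2\zeta .$$

By Lemma 1(b), $D_0\le2\operatorname{err}(y^0)$. Summing over $k$ yields

$$\tau\sum_{k=1}^K\operatorname{err}(y^k)\le3\operatorname{err}(y^0)+2K\zeta .$$

The claim follows from the convexity of $F$ and from $\tau K\ge6$. ∎

To finish the proof of the theorem, put

$$\xi=\frac{\beta^3\kappa^2}{100\Lambda},\qquad\zeta=\frac{\tau\xi}4 .$$

Start at $0$ and run $\lceil\log_2(2\Lambda/\xi)\rceil$ epochs, each from the output of the previous one. By Lemmas 1(c) and 4, the final point $y$ has $\operatorname{err}(y)\le\xi+4\zeta/\tau=2\xi$.

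Compute one more $\zeta$-response $q$ to $y$. Then

$$\Psi(y,q)\ge F(y)-\xi,\qquad \Psi(y,q^*)\ge F^*\ge F(y)-2\xi .$$

Strong concavity at the midpoint gives

$$F(y)\ge\Psi\Big(y,\frac{q+q^*}2\Big)\ge F(y)-\frac{3\xi}2+\frac{\beta}{48\Lambda}\|q-q^*\|_2^2 .$$

Hence $\|q-q^*\|_2^2\le72\Lambda\xi/\beta\le\beta^2\kappa^2$. By Lemma 1(a), normalizing $q$ gives a prior $\hat p$ with $\Gamma(\hat p)\le\varepsilon$. The inequalities for $B$ then follow from (1).

It remains to count passes. Both $\log(1/\xi)$ and $\log(1/\zeta)$ are $O(\Lambda)$. There are thus $O(\Lambda)$ epochs, each has $O(\Lambda/\sqrt\varepsilon)$ steps, and by Lemma 3 each step takes $O(\Lambda^3)$ passes. The total is $O(\Lambda^5/\sqrt\varepsilon)$. ∎

### 3.4 Proof of Theorem 2

We build a model that fits the data perfectly if and only if a certain chain of equations is consistent. Each pass reveals only one link of the chain. The notation of this subsection is independent of Sections 3.1–3.3.

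**The models.** Let $n=4k$, and take

$$\mathcal Z=\{1,\dots,k\}\times\{1,\dots,n\},\qquad\mathcal X=\{0,\dots,k\}\times\{1,\dots,n\}.$$

Call the first coordinate the *block*. The data contain each point of blocks $0$ and $k$ once, and every other point of $\mathcal X$ twice. Thus $N=2kn$. Let $\mu$ be the empirical distribution and $H(\mu)$ its entropy.

We will choose vectors $u_0,\dots,u_k$ and $v_1,\dots,v_k$ in $[-1,1]^n$, each with sum zero and squared norm at least $n/2$. For $\omega\in\{0,1\}$, define

$$\ell_\omega\big((j-1,a)\,\big|\,(j,b)\big)=\frac1{2n}\Big(1+\tfrac12u_{j-1}(a)\big(\gamma_j-v_j(b)\big)\Big),$$

$$\ell_\omega\big((j,a)\,\big|\,(j,b)\big)=\frac1{2n}\Big(1+\tfrac12\omega_j\,u_j(a)v_j(b)\Big),$$

and let all other values be zero. Here $\gamma_1=\frac12$ and $\gamma_j=0$ for $j>1$, while $\omega_k=\omega$ and $\omega_j=1$ for $j<k$. Each $\ell_\omega(\cdot|z)$ is a probability distribution.

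**The procedure cannot tell them apart.** We may assume that it makes exactly $2k-1$ passes. After adding the weights on repeated data points, a query consists of one vector in $\mathbb R^n$ for each block of $\mathcal X$ and of $\mathcal Z$. Associate $u_j$ with block $j$ of $\mathcal X$, and $v_j$ with block $j$ of $\mathcal Z$. List these vectors as

$$(w_0,w_1,\dots,w_{2k})=(u_0,v_1,u_1,\dots,v_k,u_k).$$

Choose $w_0$ at the outset, $w_t$ just after query $t$ is submitted, and $w_{2k}$ at the end. Require each $w_t$ to be orthogonal to the all-ones vector and to the corresponding block of every query submitted so far.

This imposes at most $2k$ homogeneous linear equations. Take $w_t$ to be a vertex of the intersection of their solution space with $[-1,1]^n$. A vertex has at least $n-2k=n/2$ coordinates equal to $\pm1$, so the norm requirement holds.

The likelihood table is a matrix determined by $w_0$, plus $2k$ rank-one terms. The $s$th term is a multiple of an outer product of $w_{s-1}$ and $w_s$. If $s>t$, both of these vectors are orthogonal to query $t$, so the term contributes nothing to its answer. The answer to query $t$ is thus determined by $w_0,\dots,w_t$, and the construction is consistent. Only the term $s=2k$ involves $\omega$, so no answer depends on $\omega$.

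**The optimal values differ.** For a prior $p$, let

$$M_j=\sum_bp(j,b),\qquad S_j=\sum_bp(j,b)v_j(b),\qquad M_0=M_{k+1}=0 .$$

The distribution that the model induces on $\mathcal X$ is

$$p_X(j,a)=\frac1{2n}\Big(M_j+M_{j+1}+\tfrac12\lambda_ju_j(a)\Big),$$

where $\lambda_0=\frac12M_1-S_1$, $\lambda_j=S_j-S_{j+1}$ for $0<j<k$, and $\lambda_k=\omega S_k$. Also $\mathrm{NLL}(p)=H(\mu)+D_{\mathrm{KL}}(\mu\Vert p_X)$.

For $\omega=0$, take

$$p(j,b)=\frac1{kn}\Big(1+\frac{n\,v_j(b)}{2\|v_j\|_2^2}\Big)\ge0 .$$

Then $M_j=1/k$ and $S_j=1/(2k)$ for $1\le j\le k$. Every $\lambda_j$ vanishes, so $p_X=\mu$ and $\mathrm{NLL}^*=H(\mu)$.

For $\omega=1$, every prior has $\sum_j\lambda_j=M_1/2$. Consider the test function

$$f(j,a)=\frac{n\,u_j(a)}{\|u_j\|_2^2}-\frac14\mathbf 1\{j=0\},\qquad|f|\le\frac94 .$$

Its mean under $p_X$ is $\frac14\sum_j\lambda_j-\frac18M_1=0$. Its mean under $\mu$ is $-1/(8k)$. Therefore $\|\mu-p_X\|_1\ge1/(18k)$. Pinsker's inequality, $D_{\mathrm{KL}}(\mu\Vert p_X)\ge\frac12\|\mu-p_X\|_1^2$, now gives $\mathrm{NLL}^*\ge H(\mu)+1/(648k^2)$. ∎

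## 4 Consequences

The proof of Theorem 1 never uses that $\ell(\cdot|z)$ is normalized. It is also unchanged if the weights $1/N$ in $E$ are replaced by any positive weights that sum to one. We record three consequences.

**Continuous latent spaces.** Let $\mathcal Z=[0,1]^\nu$, and suppose that each $\log\ell(x_i|\cdot)$ is $L$-Lipschitz in the maximum norm, with $L>0$. Apply Theorem 1 with accuracy $\varepsilon/2$ to the centers of a regular grid of $\lceil L/\varepsilon\rceil^\nu$ cells.

Within a cell, $\log c_{\hat p}$ exceeds its value at the center by at most $\varepsilon/2$. So $\Gamma(\hat p)\le\varepsilon$ with the supremum taken over all of $\mathcal Z$, and $\mathrm{NLL}(\hat p)-\varepsilon$ is a lower bound for every prior on $\mathcal Z$. This takes $O\big(\varepsilon^{-1/2}\nu^5\log^5((2+L)/\varepsilon)\big)$ passes. A direct implementation of each pass still has a cost exponential in $\nu$.

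**Rate-distortion functions and portfolios.** For a source on a finite alphabet and a distortion $d$, the classical identity

$$\min_{Q_{Z|X}}\{I(X;Z)+\alpha E\,d(X,Z)\}=\min_p\ -E\log\sum_zp(z)e^{-\alpha d(X,z)}$$

holds for every $\alpha>0$ (Blahut, 1972; see also Theorem 1 of Lastras-Montaño, 2019). Our procedure therefore encloses this Lagrangian in an interval of length $\varepsilon$ using $O(\varepsilon^{-1/2}\log^5(2m/\varepsilon))$ passes, uniformly in the source, the distortion and the slope. With asset returns in place of $e^{-\alpha d}$, the same number of passes yields a portfolio whose expected log return is within $\varepsilon$ of the best.

**Proportionally fair packing.** Given a nonnegative matrix $A$ with no zero row, consider maximizing $\sum_{i=1}^N\log w_i$ subject to $A^{\mathsf T}w\le1$. Apply Theorem 1 to $A$ and put $\hat w_i=e^{-\varepsilon}/(N(A\hat p)_i)$. This vector is feasible because $\Gamma(\hat p)\le\varepsilon$.

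Every feasible $w$ has $\sum_iw_i(A\hat p)_i\le1$. By the inequality of arithmetic and geometric means, $\sum_i\log w_i\le\sum_i\log\hat w_i+N\varepsilon$. An additive error $\eta\le N$ thus takes $\tilde O(\sqrt{N/\eta})$ passes, compared with $\tilde O(N/\eta)$ in Criado et al. (2022).

## 5 Conclusions and future work

The room for improving a prior can be certified to within $\varepsilon$ nats in $\tilde O(\varepsilon^{-1/2})$ passes, and no deterministic procedure can achieve a smaller power of $1/\varepsilon$.

These results are theoretical, and we report no experiments. The constants and the fifth power of the logarithm have not been optimized. As they stand, the guarantee overtakes (2) only for very small $\varepsilon$, so reducing them is the main step toward a practical method. Two further questions remain open here: whether Theorem 2 extends to randomized procedures, and whether sampling can replace the grid in latent spaces of high dimension.

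## 6 Appendix

### 6.1 Supporting proof for Lemma 3

Fix $y$. We replace each $h(\sigma_i)$ by a tangent line of slope $s_i$, which decouples the latent values, and then adjust the slopes. For $s\in(0,\infty)^N$, define

$$V(s)=\max_{q\in\mathcal Q}\Big\{E[\rho-s\sigma]-\sum_z\big(q_z+\beta\varphi(q_z)\big)\Big\},\qquad G(s)=V(s)+E\Big[\frac{s^2}{2\beta}-y\Big].$$

The maximand is separable and strictly concave in $q$. Its unique maximizer is

$$q_z(s)=\operatorname{clip}\left(2\left(\frac{\max\{E[e^yA_z]-1,\,0\}}{\beta+E[s\,e^yA_z]}\right)^{\Lambda};\ [\kappa,2]\right). \tag{13}$$

From now on $\sigma$ denotes its value at $(y,q(s))$. Both $q(s)$ and $\sigma$ can be computed in a constant number of passes.

**The duality gap.** Let $s\in[\beta,\frac14]^N$, and put

$$a=\sigma-s/\beta,\qquad r=h'(\sigma)-s .$$

Since $h'(\sigma)=\operatorname{clip}(s+\beta a;[\beta,\frac14])$, each $r_i$ lies between $0$ and $\beta a_i$. Thus $ar\ge r^2/\beta$.

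By (5), $G(s)\ge F(y)\ge\Psi(y,q(s))$. Substituting $h(\sigma)=(s+r)\sigma-(s+r)^2/(2\beta)$ gives

$$G(s)-\Psi(y,q(s))=E\Big[ar-\frac{r^2}{2\beta}\Big]\le E[ar]. \tag{14}$$

**The iteration.** Let $\theta=1/(10\Lambda)$ and $\theta'=\theta/(4\Lambda)$. Start with $s_i=\frac14$ for all $i$, and repeat

$$s_i^+=s_i+\theta_ir_i,\qquad\theta_i=\begin{cases}\theta&\text{if }r_i\ge0,\\ \theta'&\text{if }r_i<0.\end{cases}$$

Each $s_i^+$ is a convex combination of $s_i$ and $h'(\sigma_i)$, so the iterates stay in $[\beta,\frac14]^N$.

We claim that $h'(\sigma)\le2s$ throughout, and hence $|r|\le s$. This holds initially. Assume that it holds at $s$, and let $\sigma^+$ be the value of $\sigma$ at $s^+$.

We have $s^+\ge(1-\theta')s$, so (13) gives $q(s^+)\le(1-\theta')^{-\Lambda}q(s)$. Since $\varphi$ is homogeneous of degree $1+\delta$, Bernoulli's inequality yields

$$\sigma^+\le(1-\theta')^{-(\Lambda+1)}\sigma\le\frac{\sigma}{1-\theta/3}\le(1+\theta/2)\sigma .$$

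By (5), $h'(\sigma^+)\le(1+\theta/2)h'(\sigma)$. There are two cases:

- If $r_i\ge s_i/2$, then $s_i^+\ge(1+\theta/2)s_i$, and so $h'(\sigma_i^+)\le2s_i^+$.
- If $r_i<s_i/2$, then $h'(\sigma_i^+)\le\frac32(1+\theta/2)s_i\le2(1-\theta')s_i\le2s_i^+$.

This proves the claim.

**Progress in one step.** The maximizer in $V$ is unique and $\mathcal Q$ is compact. By Danskin's theorem, $V$ is therefore differentiable, with $\partial V/\partial s_i=-\sigma_i/N$.

Substitute $s_i=t_i^{-\delta}$. The function $(t,q)\mapsto t^{-\delta}q^{1+\delta}$ is jointly convex on the positive quadrant, being the perspective of $q^{1+\delta}$. So the maximand defining $V$ is jointly concave in $(t,q)$, and $V$ is concave as a function of $t$. Its tangent inequality in $t$ reads

$$V(s^+)-V(s)\le E\Big[\delta\,s\sigma\big((s/s^+)^{\Lambda}-1\big)\Big].$$

Write $s^+=s(1+u)$, so that $s_iu_i=\theta_ir_i$ and $|u_i|\le\theta$. Taylor's theorem gives

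$$\delta\big((1+u)^{-\Lambda}-1\big)\le-u+\frac{\Lambda+1}{2}(1-\theta)^{-\Lambda-2}u^2\le-u+\Lambda u^2 .$$

Add the change in $E[s^2/(2\beta)]$ and use $\sigma=a+s/\beta$. The result is

$$G(s^+)-G(s)\le E\Big[-asu+\Lambda asu^2+\big(\Lambda+\tfrac12\big)\frac{s^2u^2}\beta\Big].$$

In coordinate $i$ we have $a_is_iu_i=\theta_ia_ir_i\ge0$. Both $a_is_iu_i^2$ and $s_i^2u_i^2/\beta$ are at most $\theta\cdot\theta_ia_ir_i$. Since $(2\Lambda+\frac12)\theta\le\frac12$ and $\theta_i\ge\theta'=1/(40\Lambda^2)$, we obtain

$$G(s^+)\le G(s)-\frac{E[ar]}{80\Lambda^2}. \tag{15}$$

**Convergence.** By (14), $G(s)-F(y)\le E[ar]$. So (15) shrinks $G(s)-F(y)$ by a factor of at most $1-1/(80\Lambda^2)$ at every step.

At the starting point $r\le0$. Wherever $r_i<0$ we have $|r_i|\le\frac14$ and $-1/(4\beta)\le a_i<0$. The initial value of $G(s)-F(y)$ is thus at most $1/(16\beta)$.

Finally, (15) and $G(s^+)\ge F(y)$ imply $E[ar]\le80\Lambda^2(G(s)-F(y))$. After $j$ steps, (14) therefore gives

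$$F(y)-\Psi(y,q(s))\le E[ar]\le\frac{5\Lambda^2}\beta\exp\Big(-\frac j{80\Lambda^2}\Big).$$

For $j=\lceil80\Lambda^2\log(5\Lambda^2/(\beta\zeta))\rceil$, the vector $q(s)$ is a $\zeta$-response to $y$. ∎
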